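# A Lower Bound on the Cost of Switching Early in Two-Stage Exact Community Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the binary symmetric stochastic block model with $p=\alpha\log(n)/n$ and $q=\beta\log(n)/n$, where $\alpha>\beta>0$ are fixed. The algorithm of Wang, Zhou and So (2020) runs $N$ power iterations from a random point and then switches to generalized power (sign) iterations. Their analysis allows $O(L)$ iterations in each stage, where $L=\log n/\log\log n$. We ask how much of the first stage can be handed over to the second. We prove that there is a constant $\kappa=\kappa(\alpha,\beta)>0$ such that, for $N\le L$ and $k\le\kappa L$, the $k$-th sign iterate has normalized overlap at most $n^{o(1)}(\log n)^{k/4-(L-N)/2}+n^{-\kappa}$ with the ground truth, with high probability. In this range, and up to $o(L)$ iterations in total, each omitted power iteration therefore costs at least two sign iterations. Conversely, if $\sqrt\alpha-\sqrt\beta>\sqrt2$ and $N\ge(1+\delta)L$ for a fixed $\delta>0$, the first sign iterate is already exact with high probability.

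## 1. Introduction

Many fast methods for community recovery combine a spectral stage with a non-convex refinement. The two stages usually cost the same per iteration, and only the second uses the fact that the labels are discrete. It is natural to hope that the spectral stage can be shortened at no cost.

In this paper, we test this hope on the algorithm of Wang et al. (2020) for the binary symmetric stochastic block model (SBM). With $\boldsymbol B$ the centered adjacency matrix, it runs the power method (PM) on $\boldsymbol B$, followed by the generalized power method (GPM) $\boldsymbol x\mapsto\operatorname{sgn}(\boldsymbol B\boldsymbol x)$. It achieves exact recovery whenever $\sqrt\alpha-\sqrt\beta>\sqrt2$, which is the information-theoretic limit (Abbe et al., 2016; Mossel et al., 2014). A power iteration multiplies a small overlap with the ground truth by about $(\log n)^{1/2}$. We show that, averaged over a small constant multiple of $L=\log n/\log\log n$ iterations, the GPM gains at most $(\log n)^{1/4+o(1)}$ per iteration, up to a polynomially small additive error.

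### 1.1. Related Works

Wang et al. (2020) bound both stages by $O(L)$ iterations. They also ask whether the region from which the GPM converges in one step is larger than the ball of constant radius that they establish. For a projected variant, Wang et al. (2022) enlarge this radius to order $\sqrt{\log n}$. Building on Abbe et al. (2020), they also show that $O(L)$ orthogonal iterations followed by sign rounding suffice. Wang et al. (2021) treat more communities. These are all upper bounds. Our Theorem 2 is a version with leading constant one, and it uses the leave-one-out method of Abbe et al. (2020).

Simchowitz et al. (2018) prove lower bounds for all matrix-vector algorithms on spiked Gaussian matrices. Such bounds apply equally to the PM and the GPM, so they cannot separate the two. Zhang (2026) finds sharp iteration thresholds for linear methods on random matrices.

The closest work on the sign iteration concerns majority dynamics. On regular trees of large degree $d$, Kanoria & Montanari (2011) show that a small bias is multiplied by order $\sqrt d$ in each of any *fixed* number of steps, which is the rate of the PM. Goel & Sah (2026) study sparse random graphs through opinion histories and their linear response. We show that, for the GPM, the $\sqrt d$ rate does not persist on the time scale $L$. We know of no earlier lower bound that separates the two iterations in this model.

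We borrow the factorization of trajectories from Kanoria & Montanari (2011) and the classical energy function for threshold dynamics from Goles-Chacc et al. (1985).

### 1.2. Our Contribution

Our main result is the overlap bound in Theorem 1. Suppose that $\sqrt\alpha-\sqrt\beta>\sqrt2$ and that $a>0$ is a sufficiently small constant. Then switching after $(1-a)L$ power iterations forces at least $(1+a-o(1))L$ iterations in total, whereas a later switch needs only $(1+o(1))L$. The proof has three parts.

(i) The first sign iterate looks locally like a process on a Poisson tree, with polynomially small error. This holds for every $N\le L$, including values for which neighborhoods of radius $N$ contain many cycles.

(ii) On the tree, a fourth moment that measures information about the labels can grow by a factor of about $\log^2n$ per power iteration. In a sign iteration it grows by only about $\log n$, unless that iteration increases the energy substantially.

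(iii) While the overlap is small, the total energy increase is $O(\sqrt{\log n})$ per vertex. This is too little to pay for order $L$ fast iterations.

Section 2 states the results. Sections 3 and 4 analyze the PM and the GPM, Section 5 proves the main results, and Section 6 discusses their limits.

**Notation.** We set $d=n(p+q)/2$, $\mu=n(p-q)/2$, $\Lambda=\log d$, $\varepsilon=n^{-10}$ and $\operatorname{sgn}(0)=1$, and take $n$ large. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta$. Every factor written $n^{o(1)}$ lies between $\Lambda^{-CL}$ and $\Lambda^{CL}$. In particular, $C^L=n^{o(1)}$ and $d^L=n^{1+o(1)}$. We fix an integer $\Delta\asymp d$ so large that each vertex degree $D$, in the graphs and trees below, satisfies $\mathbb E[D^4;D>\Delta]\le n^{-20}$. The all-one matrix is $\boldsymbol E_n$.

## 2. Main Results

**Model 1.** *Fix $\boldsymbol x^*\in\{\pm1\}^n$ with $\mathbf 1^T\boldsymbol x^*=0$. The symmetric matrix $\boldsymbol A$ has independent entries $a_{ij}$, $i\le j$. They are Bernoulli with mean $p=\alpha\log(n)/n$ if $x_i^*=x_j^*$, and with mean $q=\beta\log(n)/n$ otherwise. The constants $\alpha>\beta>0$ are fixed.*

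**Algorithm 1** (Wang et al., 2020). Let $\rho=\mathbf 1^T\boldsymbol A\mathbf 1/n^2$ and $\boldsymbol B=\boldsymbol A-\rho\boldsymbol E_n$. Draw a standard Gaussian vector $\boldsymbol g$, whose direction is uniform on the sphere, and compute
$$\boldsymbol x^0=\sqrt n\,\boldsymbol B^N\boldsymbol g/\|\boldsymbol B^N\boldsymbol g\|_2,\qquad \boldsymbol x^k=\operatorname{sgn}(\boldsymbol B\boldsymbol x^{k-1})\quad(k\ge1).$$
The algorithm stops when $\boldsymbol x^k=\boldsymbol x^{k-1}$, after which the sequence is constant.

**Theorem 1.** *In Model 1, there is a constant $\kappa=\kappa(\alpha,\beta)\in(0,1/10]$ with the following property. For any $N=N(n)$ with $0\le N\le L$, with probability at least $1-n^{-\Omega(1)}$,*
$$\frac{|\langle\boldsymbol x^k,\boldsymbol x^*\rangle|}{n}\le n^{o(1)}(\log n)^{k/4-(L-N)/2}+n^{-\kappa}\qquad\text{for all }1\le k\le\kappa L.$$

**Theorem 2.** *In Model 1, suppose that $\sqrt\alpha-\sqrt\beta>\sqrt2$ and $N\ge(1+\delta)L$ for a fixed $\delta>0$. Then $\boldsymbol x^1=\boldsymbol x^2\in\{\pm\boldsymbol x^*\}$ with probability at least $1-n^{-\Omega(1)}$.*

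Let $k^*$ be the first $k\ge1$ with $\boldsymbol x^k=\pm\boldsymbol x^*$, and let $k^*=\infty$ if there is none.

**Corollary 1.** *In Model 1, fix $\delta>0$ and let $N\le L$. With probability at least $1-n^{-\Omega(1)}$,*
$$k^*\ge\min\{2(L-N)-\delta L,\ \kappa L\}.$$
*In particular, each of the following holds with probability at least $1-n^{-\Omega(1)}$.*

*(a) If $N=\lfloor(1-a)L\rfloor$ with $0<a\le\kappa/2$, then $N+k^*\ge(1+a-\delta)L$.*

*(b) For any choice of $N=N(n)\ge0$, we have $N+k^*\ge\kappa L$.*

Thus no choice of $N$ improves the order of the total iteration bound of Wang et al. (2020). Above the information-theoretic limit, $k^*$ drops from $\Omega(L)$ to $1$ as $N/L$ crosses one.

## 3. Analysis of the Power Method

In this section, we describe the output of the first stage. Put $\boldsymbol W=\boldsymbol A-\mathbb E\boldsymbol A$. Let $(\lambda_1,\boldsymbol u_1)$ be the top eigenpair of $\boldsymbol B$, with $\|\boldsymbol u_1\|_2=1$ and $\langle\boldsymbol u_1,\boldsymbol x^*\rangle\ge0$, and let $\boldsymbol B_\perp=\boldsymbol B-\lambda_1\boldsymbol u_1\boldsymbol u_1^T$. Lemma 1 collects Lemmas 1–3, 9 and 11 of Wang et al. (2020), together with Weyl's inequality. The other lemmas of this section are proved in the appendix.

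**Lemma 1.** *We have $\|\boldsymbol W\|\lesssim\sqrt d$ with probability $1-O(n^{-3})$. With probability $1-n^{-\Omega(1)}$, we also have $|\rho-d/n|\le n^{-3/2}\log n$ and*
$$\|\boldsymbol B-\tfrac\mu n\boldsymbol x^*\boldsymbol x^{*T}\|+\|\boldsymbol B_\perp\|+|\lambda_1-\mu|\lesssim\sqrt d,\qquad\|\sqrt n\boldsymbol u_1-\boldsymbol x^*\|_2\lesssim\sqrt{n/d}.$$
*If $\sqrt\alpha-\sqrt\beta>\sqrt2$, then $\min_ix_i^*(\boldsymbol A\boldsymbol x^*)_i\gtrsim d$ with probability $1-n^{-\Omega(1)}$.*

**Lemma 2.** *If $\sqrt\alpha-\sqrt\beta>\sqrt2$, then $\min_ix_i^*(\boldsymbol u_1)_i\gtrsim n^{-1/2}$ with probability $1-n^{-\Omega(1)}$.*

We compare the graph with a random tree $T$. Its root $o$ has a uniform label $\sigma_o\in\{\pm1\}$. Each vertex independently has $\mathrm{Poisson}(np/2)$ children with its own label and $\mathrm{Poisson}(nq/2)$ children with the opposite label. Given $\zeta\in[-1,1]$, vertex $v$ carries an initial value $y_v^0$, which is $g_v+\zeta\sigma_v$ rounded to a multiple of $\varepsilon$. Here the $g_v$ are independent standard Gaussians. Rounding serves only to make all trajectories discrete.

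Let $A_T$ be the adjacency operator of $T$. Let $\hat A$ be the same operator after deleting all edges at vertices of degree above $\Delta$. For a function $f$ of the rooted tree, $f(v)$ denotes its value when the root is moved to $v$. We use the mass-transport identity $\mathbb E\sum_vF(o,v)=\mathbb E\sum_vF(v,o)$, valid for nonnegative isomorphism-invariant $F$ (Aldous & Lyons, 2007).

**Lemma 3.** *Consider balls of radius at most $L/5+2$. The labeled balls around two independent uniform vertices can be coupled to equal those of two independent copies of $T$, except with probability $n^{-1/2}$. The same holds for the unlabeled ball around one fixed vertex, after deleting any fixed set of at most $n^{1/5}$ other vertices.*

**Lemma 4.** *Every square-integrable function $f$ of the rooted tree, its labels and its initial values satisfies*
$$\|\hat Af-d\,\mathbb Ef-\mu\sigma_o\mathbb E[\sigma_of]\|_{L^2}\lesssim\sqrt d\,\|f\|_{L^2}.$$

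For the rest of this section, let $N\le L$ and $0<\kappa\le1/10$, and put $M=N+1$, $r=\lceil\kappa L\rceil$ and $R=\lfloor L/10\rfloor$. A quantity is *small* if it is at most $n^{-c+C\kappa}$ outside an event of probability at most $n^{-c+C\kappa}$, where $c,C$ do not depend on $\kappa$. Multiplication by $n^{O(\kappa)+o(1)}$ preserves smallness.

Couple the balls of radius $r+R+1$ around two independent uniform vertices with independent trees $T,T'$, as in Lemma 3. Let $U,U'$ be the two balls of radius $r$.

**Lemma 5.** *On $U\cup U'$, the largest entrywise difference between $d^{-M}\boldsymbol B_\perp^{2M}$ and $d^{-M}(A_T^{2M}\oplus A_{T'}^{2M})$ is small.*

**Lemma 6.** *There is a deterministic $\lambda=\mu+O(\sqrt d)$ with the following property. For any deterministic $|\zeta|\le n^{-1/2+o(1)}$, put $\boldsymbol m_\zeta=\zeta\lambda^{M-R}\lambda_1^R\langle\boldsymbol u_1,\boldsymbol x^*\rangle\boldsymbol u_1$. Then $d^{-M/2}\max_{u\in U}|\boldsymbol m_\zeta(u)-\zeta(A_T^M\sigma)(u)|$ is small.*

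We can now identify the local law of $\boldsymbol x^1$.

**Proposition 1.** *Fix a family of at most $n^{2\kappa}$ functions $\Phi$, with $|\Phi|\le1$, of a rooted $r$-ball carrying labels and signs. Let $\Phi(v)$ be the value at $v$ in the graph, with labels $\boldsymbol x^*$ and signs $\boldsymbol x^1$. Let $\bar\Phi(\zeta)$ be the expected value at the root of $T$, with signs $\operatorname{sgn}(A_T^My^0)$. There is a random $\zeta^*$ such that $|\zeta^*|\le n^{-1/2+o(1)}$ except with small probability, and*
$$\max_\Phi\Big|\frac1n\sum_v\Phi(v)-\bar\Phi(\zeta^*)\Big|\quad\text{is small.}$$

*Proof.* First fix $|\zeta|\le n^{-1/2+o(1)}$, and use the signs of $\boldsymbol m_\zeta+\boldsymbol B_\perp^M\boldsymbol g$ in place of $\boldsymbol x^1$. Condition on the graph, the two vertices and the two trees. On $U\cup U'$, compare this Gaussian vector with $A_T^M(g+\zeta\sigma)$ and its counterpart on $T'$, dividing both by $d^{M/2}$.

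The dimension is $s\le n^{\kappa+o(1)}$. By Lemmas 5 and 6, the means and the covariances $\boldsymbol\Sigma,\boldsymbol\Sigma'$ differ entrywise by at most a small $\eta$. Thus $\boldsymbol\Sigma+s\eta\boldsymbol I-\boldsymbol\Sigma'$ is positive semidefinite, with norm at most $2s\eta$. Adding a small independent Gaussian vector to each side therefore makes their laws equal. So the two vectors can be coupled to have a small difference.

Except with small probability, all degrees in $U\cup U'$ are at least $d/2$. Jensen's inequality then gives $\Sigma'_{uu}\ge(\deg(u)/d)^M\ge2^{-M}$. Rounding the initial values changes the entries by at most $\Delta^M\varepsilon\le n^{-8}$. By Gaussian anti-concentration, all signs agree except with small probability.

Hence the first two moments of $n^{-1}\sum_v\Phi(v)$ differ by small amounts from $\bar\Phi(\zeta)$ and $\bar\Phi(\zeta)^2$, uniformly in $\Phi$ and $\zeta$. Chebyshev's inequality and a union bound prove the claim for each fixed $\zeta$.

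Finally, $\boldsymbol x^1=\operatorname{sgn}(\boldsymbol m_{\zeta^*}+\boldsymbol B_\perp^M\boldsymbol g)$ for
$$\zeta^*=(\lambda_1/\lambda)^{M-R}\langle\boldsymbol u_1,\boldsymbol g\rangle/\langle\boldsymbol u_1,\boldsymbol x^*\rangle.$$
Given $(\boldsymbol A,\boldsymbol B_\perp^M\boldsymbol g)$, and on the event of Lemma 1, $\zeta^*$ is a centered Gaussian with standard deviation $n^{-1/2+o(1)}$. Its density is at most $n^{1/2+o(1)}$. Except with probability $1/n$, it lies in a fixed interval of length $n^{-1/2+o(1)}$ around zero. Integrating over this interval multiplies the failure probability by at most $n^{o(1)}$. $\square$

## 4. Analysis of the Generalized Power Method

In this section, we work on $T$. Fix real thresholds $\tau_t$ for $t\ge N$, with $\tau_N=0$. Put $h_v^t=\sum_{w\sim v}y_w^t$ and
$$y_v^{t+1}=h_v^t\quad(t<N),\qquad y_v^{t+1}=\operatorname{sgn}(h_v^t-\tau_t)\quad(t\ge N).$$
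Thus $y^{N+k}$ corresponds to $\boldsymbol x^k$ for $k\ge1$. For $t\ge N+2$, we say that the root *flips* if $y_o^{t+1}\ne y_o^{t-1}$, and we define the energy increase
$$\mathcal E_t=\mathbb E[(y_o^{t+1}-y_o^{t-1})(h_o^t-\tau_t)]=2\,\mathbb E[\,|h_o^t-\tau_t|;\ \text{flip}\,]\ge0.$$

Write $Y_v^t=(y_v^0,\dots,y_v^t)$ and $D=\deg o$. Let $\mathcal G_t$ be generated by $D$, $y_o^0$ and $(Y_i^t)_{i\sim o}$, where $Y_i^{-1}$ is empty. It determines $Y_o^{t+1}$. Set $b_t=\mathbb E[\sigma_o\mid\mathcal G_t]$.

We also use the edge measure $\mathbb E_ef=d^{-1}\mathbb E\sum_{i\sim o}f(o,i)$. Under it, the two sides of the edge are copies of $T$, independent given their root labels. These labels agree with probability $\alpha/(\alpha+\beta)$. So $\mathbb E_e$ is symmetric in $o$ and $i$.

Let $Q_s(Y^t\|X^{t-1})$ be the probability that the root of $T$, given label $s$, follows $Y^t$ when it has an extra neighbor forced to follow $X^{t-1}$. Put $\bar Q_s=(\alpha Q_s+\beta Q_{-s})/(\alpha+\beta)$ and
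$$\ell^t_{i\to o}=\log\frac{\bar Q_+(Y_i^t\|Y_o^{t-1})}{\bar Q_-(Y_i^t\|Y_o^{t-1})},\qquad\xi_i^t=\ell^t_{i\to o}-\ell^{t-1}_{i\to o},\qquad\ell^{-1}=0.$$
Note that $|\ell^t|\le\log(\alpha/\beta)$.

Prescribing $y_o^0$ and the children's trajectories determines the root's trajectory. By induction on time, the children follow the prescribed trajectories exactly when each child does so under forcing by that root trajectory. The probability of this event therefore factorizes over the child subtrees $\omega_i$, as in Kanoria & Montanari (2011, Lemma 2.1). We record three consequences.

**(F1)** Under $\mathbb P_s=\mathbb P(\cdot\mid\mathcal G_{t-1},\sigma_o=s)$, the $\omega_i$ are independent. The law of $\omega_i$ depends only on $s$ and $e_i=(Y_i^{t-1},Y_o^{t-1})$, and it equals the law under $\mathbb P_e(\cdot\mid e_i,\sigma_o=s)$. The laws for $s=\pm1$ have density ratio between $(\beta/\alpha)^2$ and $(\alpha/\beta)^2$. Hence a nonnegative function of $(\omega_i,e_i)$ has comparable expectations under $\mathbb P_\pm$, $\mathbb P(\cdot\mid\mathcal G_{t-1})$ and $\mathbb P_e(\cdot\mid e_i)$.

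**(F2)** Given $\mathcal G_{t-1}$, observing $y_i^t$ for $i$ in a set $S$ adds $\sum_{i\in S}\xi_i^t$ to the log-odds of $\sigma_o$.

**(F3)** Under $\mathbb P_e$, the log-odds of $\sigma_o$ given $(Y_o^{t+1},Y_i^t)$ equal $\log(Q_+/Q_-)(Y_o^{t+1}\|Y_i^t)+\ell^t_{i\to o}$. Since $|\log(\bar Q_+/\bar Q_-)|\le\min\{|\log(Q_+/Q_-)|,C\}$, we obtain
$$|\ell^{t+1}_{o\to i}|\lesssim\big|\mathbb E_e[\sigma_o\mid Y_o^{t+1},Y_i^t]\big|+|\ell^t_{i\to o}|.$$

We track the quantities
$$I_t=\mathbb E_e(\ell^t_{i\to o})^4,\qquad V_t=\sum_i\mathbb E[(\xi_i^t)^2\mid\mathcal G_{t-1}],\qquad K_t=\sum_i\mathbb E[(\xi_i^t)^4\mid\mathcal G_{t-1}].$$
Additive terms $\varepsilon$ below account for degrees above $\Delta$. Since $V_t^2\le DK_t$,
$$\mathbb EK_t\lesssim d(I_t+I_{t-1}),\qquad\mathbb EV_t^2\lesssim d^2(I_t+I_{t-1})+\varepsilon.\tag{1}$$

The next two lemmas concern sums of independent variables and are proved in the appendix. The first is in the spirit of the level-one inequality for Boolean functions (Talagrand, 1996).

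**Lemma 7.** *For every set $S$ of children and every event $\mathcal A$,*
$$\mathbb E_s\Big[\min\Big\{1,\Big|\sum_{i\in S}\xi_i^t\Big|\Big\}^4;\mathcal A\Big]\lesssim K_t+\Lambda^4(\mathbb P_s(\mathcal A)+d^{-2})V_t^2.$$

**Lemma 8.** *Let $X$ be a sum of independent $\pm1$ variables with $\operatorname{Var}X=w\gtrsim\Lambda^2$. For every real $\tau$,*
$$\sqrt w\,\mathbb P(X\ge\tau-2)\lesssim\sqrt\Lambda\,\mathbb E(X-\tau)_++\sqrt w\,d^{-2}.$$

By (F2), (F3), (1), Jensen's inequality and Lemma 7 with $\mathcal A$ the whole space,
$$\mathbb Eb_t^4\lesssim\mathbb Eb_{t-1}^4+\Lambda^4\big(d^2(I_t+I_{t-1})+\varepsilon\big),\qquad I_{t+1}\lesssim\mathbb Eb_t^4+I_t+\varepsilon.\tag{2}$$
These bounds hold in both stages and allow growth by about $d^2$ per step. To improve them in the second stage, define for $t\ge N+2$
$$\varphi_t=\mathbb P\big(y_o^{t-1}(h_o^t-\tau_t)\le2\mid\mathcal G_{t-1}\big),\qquad H_t=\min\{1,\ b_{t-1}^4+K_t+\Lambda^4(\varphi_t+d^{-2})V_t^2\}.$$
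Here $\varphi_t$ is the probability that the root flips or nearly flips. The next lemma shows that a root which is unlikely to flip passes on little of its newest information.

**Lemma 9.** *Let $t\ge N+2$, let $i$ be a child of $o$, and put $\hat b=\mathbb E[\sigma_o\mid\mathcal G_{t-1},y_i^t,y_o^{t+1}]$. Then*
$$\mathbb E[\hat b^4\mid\mathcal G_{t-1},y_i^t]\lesssim H_t+(\xi_i^t)^4.$$
*Consequently, $I_{t+1}\lesssim\mathbb EH_t+I_t+I_{t-1}+\varepsilon$.*

*Proof.* Condition on $(\mathcal G_{t-1},y_i^t)$, and let $b'$ be the conditional mean of $\sigma_o$. By (F2), $|b'-b_{t-1}|\le|\xi_i^t|$. Let $\mathcal A$ be the event that $y_o^{t+1}$ takes its less likely value. Since $\hat b-b'$ is a centered function of this one bit,
$$\mathbb E(\hat b-b')^4\le2\,\mathbb E[(\hat b-b')^4;\mathcal A]\le2\,\mathbb E[(b_t-b')^4;\mathcal A].$$
The conditional probability of $\mathcal A$ is at most that of a flip, which is $O(\varphi_t)$. Indeed, fixing $y_i^t$ moves $h_o^t$ by at most $2$, leaves the other children unchanged under $\mathbb P_s$, and changes the probabilities of $\sigma_o=\pm1$ by bounded factors.

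By (F2), $|b_t-b'|\lesssim\min\{1,|\sum_{j\ne i}\xi_j^t|\}$. Apply Lemma 7 for each $s$ and average. Since also $|\hat b|\le1$, the first claim follows. The conditioning in $\hat b$ determines $(Y_o^{t+1},Y_i^t)$, so (F3) and Jensen's inequality give the second. $\square$

The main step is to charge the term $\varphi_tV_t^2$ to the energy.

**Lemma 10.** *For $t\ge N+3$,*
$$\mathbb E[\varphi_tV_t^2]\lesssim\Lambda^2\Big(dI_t+d^2(I_{t-1}+I_{t-2})+d(1+\sqrt d\,\mathcal E_t)(\mathbb EH_{t-1}+\varepsilon)\Big).$$

*Proof.* Given $\mathcal G_{t-1}$, let $z_i$ be the less likely value of $y_i^t$, let $\pi_i$ be its probability, and put $\nu=\sum_i\pi_i$. View $\xi_i^t$ as a function of $y_i^t$. By (F1),
$$|\xi_i^t(-z_i)|\lesssim|\mathbb P_+(y_i^t=z_i)-\mathbb P_-(y_i^t=z_i)|\lesssim\pi_i|\xi_i^t(z_i)|,$$
and $\xi_i^t=0$ if $\pi_i=0$. Hence
$$V_t\lesssim\sum_i\mathbb E[(\xi_i^t)^2;\,y_i^t=z_i\mid\mathcal G_{t-1}].\tag{3}$$
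The Cauchy–Schwarz inequality gives $V_t^2\lesssim\nu K_t$. By (1), the event $\{\nu\le\Lambda^2\}$ thus contributes $O(\Lambda^2d(I_t+I_{t-1}))$.

For larger $\nu$, put
$$\psi=\sqrt{H_{t-1}},\qquad\gamma^2=\mathbb EH_{t-1}+\varepsilon,\qquad\eta_i=|\ell^{t-1}_{i\to o}|+|\ell^{t-1}_{o\to i}|+|\ell^{t-2}_{o\to i}|.$$
Under $\mathbb P_e$, apply Lemma 9 at time $t-1$ with the roles of $o$ and $i$ exchanged. Let $\mathcal F$ be generated by $\mathcal G_{t-2}(i)$ and $y_o^{t-1}$, so that $\mathcal F$ determines $e_i$. Let $\hat b=\mathbb E_e[\sigma_i\mid\mathcal F,y_i^t]$. For either sign $z$ and any $\theta>0$, Lemma 9 and Cauchy–Schwarz give
$$\begin{aligned}\mathbb E_e[\hat b^2;y_i^t=z\mid\mathcal F]&\lesssim(\psi(i)+\eta_i^2)\sqrt{\mathbb P_e(y_i^t=z\mid\mathcal F)}\\&\le\theta\sqrt{\mathbb P_e(y_i^t=z\mid\mathcal F)}+f_\theta(i)+\eta_i^2,\end{aligned}$$
where $f_\theta=\psi\mathbf 1\{\psi>\theta\}$. By (F3), $|\xi_i^t|\lesssim|\mathbb E_e[\hat b\mid e_i,y_i^t]|+\eta_i$. Take expectations given $e_i$, use Jensen's inequality, and pass to $\mathbb P(\cdot\mid\mathcal G_{t-1})$ by (F1). Summing in (3) yields
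$$V_t\lesssim\theta\sqrt{D\nu}+\mathbb E\Big[\sum_if_\theta(i)\Bigm|\mathcal G_{t-1}\Big]+\sum_i\eta_i^2.\tag{4}$$

The value $f_\theta(i)$ depends on the vertex $i$, and not on which neighbor of $i$ is the root. So Lemma 4 applies. As $\mathbb Ef_\theta\le\gamma^2/\theta$, it gives
$$\sum_if_\theta(i)\le2d\gamma^2/\theta+X_\theta,\qquad X_\theta\ge0,\quad\mathbb EX_\theta^2\lesssim d\gamma^2.$$
Use the $O(\Lambda)$ levels $\theta=2^j\gamma$ with $0\le j\le\log_2\Delta$. On $\{\nu>\Lambda^2,\ D\le\Delta\}$, one of them satisfies $\theta\asymp\gamma(d/\nu)^{1/4}$. On this event, (4) therefore gives
$$V_t^2\lesssim\gamma^2d^{3/2}\sqrt\nu+\sum_\theta\mathbb E[X_\theta^2\mid\mathcal G_{t-1}]+\Delta\sum_i\eta_i^4.$$
The last two terms have expectation $O(\Lambda d\gamma^2+d^2(I_{t-1}+I_{t-2}))$.

For the first term, apply Lemma 8 under each $\mathbb P_s$, with $X=-y_o^{t-1}h_o^t$ and $\tau=-y_o^{t-1}\tau_t$. The variance of $X$ is comparable to $\nu$ by (F1), and $(X-\tau)_+=|h_o^t-\tau_t|\mathbf 1\{\text{flip}\}$. Hence
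$$\mathbb E[\varphi_t\sqrt\nu;\ \nu>\Lambda^2]\lesssim\sqrt\Lambda\,\mathcal E_t+d^{-3/2}.$$
Adding these contributions proves the lemma. $\square$

We are now ready to bound the overlap on the tree.

**Proposition 2.** *Let $N\le L$ and $1\le k\le L$. If $\sum_{t=N+2}^{N+k-1}\mathcal E_t\le C\sqrt d$, then, uniformly in the thresholds,*
$$|\mathbb E[\sigma_oy_o^{N+k}]|\le n^{o(1)}(|\zeta|+n^{-2})\,d^{N/2+k/4}.$$

*Proof.* Before rounding, the posterior mean of $\sigma_o$ given its initial value $y$ is $\tanh(\zeta y)$. Thus $\mathbb Eb_{-1}^4\lesssim\zeta^4$. By (2), the quantity $\mathbb Eb_t^4+I_{t+1}+I_t+\varepsilon$ grows by a factor of at most $C\Lambda^4d^2$ per step. For $t\le N+2$, it is therefore at most $n^{o(1)}d^{2N}(\zeta^4+\varepsilon)$. By (1), the same bound holds for $Z_{N+2}$, where
$$Z_t=\mathbb EH_t+I_{t+1}+dI_t+d^2I_{t-1}+d^{-1}\mathbb Eb_t^4+\varepsilon.$$

For $t\ge N+3$, we claim that
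$$Z_t\le C\Lambda^6\,d\,(1+\sqrt d\,\mathcal E_t)\,Z_{t-1}.\tag{5}$$
The term $\mathbb EH_t$ obeys this bound by its definition, (1) and Lemma 10. So does $I_{t+1}$, by Lemma 9. Next, $dI_t+d^2I_{t-1}\le dZ_{t-1}$. Finally, (2) gives $d^{-1}\mathbb Eb_t^4\lesssim\Lambda^4dZ_{t-1}$. This proves (5).

Since $d/L\asymp\Lambda$, the AM–GM inequality, with the product padded to $\lceil L\rceil$ factors, gives
$$\prod_{t=N+3}^{N+k-1}(1+\sqrt d\,\mathcal E_t)\le(1+Cd/L)^{\lceil L\rceil}=n^{o(1)}.$$
Hence $\mathbb Eb_{N+k-1}^4\le n^{o(1)}d^{2N+k}(\zeta^4+\varepsilon)$. As $y_o^{N+k}$ is a $\mathcal G_{N+k-1}$-measurable sign, $|\mathbb E[\sigma_oy_o^{N+k}]|\le(\mathbb Eb_{N+k-1}^4)^{1/4}$. $\square$

## 5. Proofs of Main Results

*Proof of Theorem 1.* For $j\ge1$, we have $\boldsymbol x^{j+1}=\operatorname{sgn}(\boldsymbol A\boldsymbol x^j-\tau_{N+j}\mathbf 1)$ with $\tau_{N+j}=\rho\mathbf 1^T\boldsymbol x^j$. On the event of Lemma 1, $|\tau_{N+j}|\le2d$. Since $\boldsymbol A\boldsymbol x^j$ has integer entries, the iterates depend only on the ceilings of the thresholds. Over $r$ steps, there are at most $(4d+3)^r=n^{\kappa+o(1)}$ sequences of ceilings.

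For each such sequence, and each $j\le r$ for which they are defined, consider
$$x_v^j,\qquad x_v^*x_v^j,\qquad\frac{\mathbf 1\{\deg v\le\Delta\}}{2\Delta}(x_v^{j+1}-x_v^{j-1})\sum_{w\sim v}x_w^j\quad(j\ge2).$$
These are functions of the $r$-ball of $v$ with signs $\boldsymbol x^1$. Apply Proposition 1 to this family, and fix $\kappa$ so that its error and failure probability are at most $n^{-2\kappa}$.

Because the conclusion holds for all sequences at once, we may compare the algorithm with the tree process that has the realized thresholds and $\zeta=\zeta^*$. With $m_j=\langle\boldsymbol x^j,\boldsymbol x^*\rangle/n$, we get
$$|m_j-\mathbb E[\sigma_oy_o^{N+j}]|\le n^{-2\kappa},\qquad\mathcal E_{N+j}=\tfrac1n(\boldsymbol x^{j+1}-\boldsymbol x^{j-1})^T\boldsymbol B\boldsymbol x^j+O(dn^{-2\kappa}).$$
The energy terms telescope because $\boldsymbol B$ is symmetric. Also $(\boldsymbol x^2)^T\boldsymbol B\boldsymbol x^1=\|\boldsymbol B\boldsymbol x^1\|_1\ge0$. So for $3\le k\le\kappa L$, Lemma 1 gives
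$$\sum_{j=2}^{k-1}\mathcal E_{N+j}\le\tfrac1n(\boldsymbol x^k)^T\boldsymbol B\boldsymbol x^{k-1}+1\le C\sqrt d+\mu|m_{k-1}|.$$
If $k\le2$ or $|m_{k-1}|\le d^{-1/2}$, Proposition 2 therefore yields
$$|m_k|\le\bar m_k:=n^{-1/2+o(1)}d^{N/2+k/4}+n^{-2\kappa},$$
where the $o(1)$ does not depend on $k$. Since $\bar m_k$ is increasing, induction gives $|m_k|\le\bar m_k$ whenever $\bar m_k\le d^{-1/2}$. Otherwise, $|m_k|\le1\le\sqrt d\,\bar m_k$. The theorem follows because $n^{-1/2}=(\log n)^{-L/2}$ and $d\asymp\log n$. $\square$

*Proof of Theorem 2.* Write
$$\boldsymbol B^{N+1}\boldsymbol g=\lambda_1^{N+1}\langle\boldsymbol u_1,\boldsymbol g\rangle\boldsymbol u_1+\boldsymbol B_\perp^{N+1}\boldsymbol g.$$
With probability $1-n^{-\Omega(1)}$, we have $|\langle\boldsymbol u_1,\boldsymbol g\rangle|\ge n^{-\delta/4}$, and every entry of the second term is at most $(C\sqrt d)^{N+1}\log n$ in absolute value. By Lemma 2, the first term is larger in every coordinate by a factor of at least
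$$(c\sqrt d)^{N+1}n^{-1/2-\delta/4}/\log n\ge n^{\delta/4-o(1)}.$$
Thus $\boldsymbol x^1=\pm\boldsymbol x^*$. This is a fixed point by Lemma 1, since $\boldsymbol B\boldsymbol x^*=\boldsymbol A\boldsymbol x^*$. $\square$

*Proof of Corollary 1.* For $1\le k\le\min\{2(L-N)-\delta L,\kappa L\}$, Theorem 1 bounds the overlap by $n^{-\delta/4+o(1)}+n^{-\kappa}<1$. Part (a) follows by using $\delta/2$ in place of $\delta$. Part (b) is trivial if $N\ge\kappa L$, and otherwise follows by taking $\delta=1$. $\square$

## 6. Concluding remarks

Above the information-theoretic limit, a sign iteration finishes the recovery at once when the signal is strong. While the signal is weak, it is a poor substitute for a power iteration: within the window of Theorem 1, shortening the first stage lengthens the whole computation at leading order.

The lower bound concerns Algorithm 1, and the constant $\kappa$ is small and not optimized. In particular, for $N=0$ we prove only that $\Omega(L)$ iterations are necessary. We also do not show that two sign iterations per omitted power iteration are sufficient. The true cost may be larger, and it would be interesting to determine whether the second stage succeeds at all when $N\le(1-a)L$.

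## References

Abbe, E., Bandeira, A. S., and Hall, G. Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, 2016.

Abbe, E., Fan, J., Wang, K., and Zhong, Y. Entrywise eigenvector analysis of random matrices with low expected rank. *The Annals of Statistics*, 2020.

Aldous, D. and Lyons, R. Processes on unimodular random networks. *Electronic Journal of Probability*, 2007.

Bordenave, C. and Lelarge, M. Resolvent of large random graphs. *Random Structures & Algorithms*, 2010.

Goel, G. and Sah, A. Majority dynamics on sparse random graphs. arXiv:2609.14957, 2026.

Goles-Chacc, E., Fogelman-Soulié, F., and Pellegrin, D. Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics*, 1985.

Kanoria, Y. and Montanari, A. Majority dynamics on trees and the dynamic cavity method. *The Annals of Applied Probability*, 2011.

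Le, C. M., Levina, E., and Vershynin, R. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 2017.

Mossel, E., Neeman, J., and Sly, A. Consistency thresholds for binary symmetric block models. arXiv:1407.1591, 2014.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

Talagrand, M. How much are increasing sets positively correlated? *Combinatorica*, 1996.

Wang, P., Zhou, Z., and So, A. M.-C. A nearly-linear time algorithm for exact community recovery in stochastic block model. In *ICML*, 2020.

Wang, P., Liu, H., Zhou, Z., and So, A. M.-C. Optimal non-convex exact recovery in stochastic block model via projected power method. In *ICML*, 2021.

Wang, P., Zhou, Z., and So, A. M.-C. Non-convex exact community recovery in stochastic block model. *Mathematical Programming*, 2022.

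Zhang, Y. Eigenvalue and eigenvector approximation for random matrices using low-degree polynomials. arXiv:2609.28781, 2026.

# Appendix

## A. Proofs of the Technical Results in Section 3

### 1. Proof of Lemma 2

Work on the event of Lemma 1, with all degrees at most $\Delta$. Put $\boldsymbol w=\sqrt n\boldsymbol u_1$. Then $\|\boldsymbol w\|_\infty\ge1$ and $\langle\boldsymbol w,\boldsymbol x^*\rangle/n=1-O(1/d)$. The eigenvector equation gives $|(\boldsymbol W\boldsymbol w)_i|\lesssim d\|\boldsymbol w\|_\infty$ and
$$\lambda_1w_i=(\boldsymbol A\boldsymbol x^*)_i+(\boldsymbol W(\boldsymbol w-\boldsymbol x^*))_i+O(1).$$

Let $\boldsymbol W^{(i)}$ be $\boldsymbol W$ with row and column $i$ set to zero. Let $\boldsymbol w^{(i)}$ be the top eigenvector of $\boldsymbol B^{(i)}=\frac\mu n\boldsymbol x^*\boldsymbol x^{*T}+\boldsymbol W^{(i)}$, with norm $\sqrt n$ and aligned with $\boldsymbol x^*$. The Davis–Kahan theorem gives $\|\boldsymbol w^{(i)}-\boldsymbol x^*\|_2^2\lesssim n/d$ and
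$$\|\boldsymbol w-\boldsymbol w^{(i)}\|_2\lesssim\frac{\|(\boldsymbol B-\boldsymbol B^{(i)})\boldsymbol w\|_2}{d}\lesssim\frac{|(\boldsymbol W\boldsymbol w)_i|+\sqrt d|w_i|+\log n}{d}\lesssim\|\boldsymbol w\|_\infty.$$
Hence $|(\boldsymbol W(\boldsymbol w-\boldsymbol w^{(i)}))_i|\lesssim\sqrt d\|\boldsymbol w\|_\infty$.

The vector $\boldsymbol f=\boldsymbol w^{(i)}-\boldsymbol x^*$ is independent of row $i$. Given $\boldsymbol f$ with $\|\boldsymbol f\|_2^2\lesssim n/d$, the sum $(\boldsymbol W\boldsymbol f)_i$ has variance $O(1)$. By Bennett's inequality, its absolute value exceeds $x\max\{1,\|\boldsymbol f\|_\infty\}$ with probability at most $2(C/x)^x$. This is at most $n^{-3}$ for a suitable $x\asymp d/\Lambda$. Since $\|\boldsymbol f\|_\infty\lesssim\|\boldsymbol w\|_\infty$, a union bound gives
$$\lambda_1w_i=(\boldsymbol A\boldsymbol x^*)_i+O(\|\boldsymbol w\|_\infty d/\Lambda)\quad\text{for all }i.$$
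Maximizing over $i$ shows that $\|\boldsymbol w\|_\infty\lesssim1$. The last assertion of Lemma 1 completes the proof. $\square$

### 2. Proof of Lemma 3

Explore the balls breadth first, stopping if a degree exceeds $\Delta$. At most $m=n^{1/5+o(1)}$ vertices are visited or deleted. At each vertex, replacing the two binomial offspring counts by Poisson counts costs $O(mp+np^2)$ in total variation. Loops, extra edges among visited vertices, and collisions between the balls have total probability $O(m^2p)$. The total error is at most $n^{-3/5+o(1)}$. $\square$

### 3. Proof of Lemma 4

We use the following case of Le et al. (2017, Theorem 2.1). Consider a graph on $n'$ vertices with independent edges of probability at most $d'/n'$. With probability at least $1-1/n'$, deleting the edges at any set of at most $10n'/d'$ vertices leaves an adjacency matrix $\boldsymbol A'$ with $\|\boldsymbol A'-\mathbb E\boldsymbol A\|\le C(\sqrt{d'}+\sqrt{d''})$. Here $d''$ is the remaining maximum degree.

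Keep $n$ fixed. Apply this to the balanced SBM on $n'\to\infty$ vertices with edge probabilities $np/n'$ and $nq/n'$, deleting the edges at vertices of degree above $\Delta$. Give the vertices initial values as on $T$. By the exploration used for Lemma 3, vertex averages of bounded local functions converge in probability to their expectations on $T$. Applying the norm bound to the vector $(f(v))_v$ and passing to the limit proves the lemma for bounded local $f$. Such functions are dense in $L^2$, and $\|\hat A\|\le\Delta$. $\square$

### 4. Proof of Lemma 5

**Reduction.** We may assume that all degrees are at most $\Delta$, so that $r$-balls have size at most $s=n^{\kappa+o(1)}$. Averaged over the two centers, the squared entries of $\boldsymbol B_\perp^{2M}$ on $U\times U'$ sum to at most
$$s^2\|\boldsymbol B_\perp^{2M}\|_F^2/n^2\le s^2(Cd)^{2M}/n.$$
The matrix $\boldsymbol B_\perp-\boldsymbol W$ has rank at most three. Hence $\boldsymbol B_\perp^{2M}-\boldsymbol W^{2M}$ has rank at most $6M$ and norm at most $(Cd)^M$. Its squared entries on $U\times U$ sum on average to at most $6Ms(Cd)^{2M}/n$. It remains to compare $\boldsymbol W^{2M}$ with $A_T^{2M}$ on $U$. We use a quantitative form of the resolvent recursion of Bordenave & Lelarge (2010).

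Choose $z_0\asymp\sqrt d$ with $z_0\ge10\sqrt\Delta$ and $\mathbb P(\|\boldsymbol W\|>z_0/2)=O(n^{-3})$. Fix a complex $z$ with $|z|=z_0$. For a ball $S$ that induces a tree and has degrees at most $\Delta$, and for numbers $|\phi_w|\le2/z_0$, define
$$F_S(\phi)=\Big(z-\boldsymbol A_{SS}-\mathbf{Diag}\big(\textstyle\sum_{w\notin S}a_{uw}\phi_w\big)_{u\in S}\Big)^{-1}.$$
Since $2\sqrt\Delta+2\Delta/z_0\le z_0/2$, we have $\|F_S\|\le2/z_0$ and
$$\|F_S(\phi)-F_S(\phi')\|\le4z_0^{-2}\sum_{u\in S,\,w\notin S}a_{uw}|\phi_w-\phi'_w|.\tag{6}$$

**The tree.** Remove all children of any vertex that has more than $\Delta$ children. This leaves the first $2L$ generations unchanged, except with probability $n^{-17}$. Let $\Gamma_w$ be the diagonal resolvent entry at $w$ of the subtree below $w$. Then $|\Gamma_w|\le2/z_0$, and the resolvent of the pruned tree on $S$ is $F_S(\Gamma)$.

In particular, $\Gamma_o=(z-\sum_i\Gamma_i)^{-1}$. Let $s_j$ be the expected conditional variance of $\Gamma_o$ given the unlabeled $j$-ball. Independence of the subtrees gives $s_j\le16z_0^{-4}d\,s_{j-1}\le s_{j-1}/d$. So the conditional mean $f$ of $\Gamma_o$ given the unlabeled $R$-ball satisfies
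$$\mathbb E|\Gamma_o-f|\le d^{-R/2}=n^{-1/20+o(1)}.\tag{7}$$
Set $f=0$ on balls that are not trees.

**The graph.** For $J\subseteq[n]$, let $\boldsymbol G^J=(z-\boldsymbol W_{JJ})^{-1}$ if $\|\boldsymbol W_{JJ}\|\le z_0/2$, and let $\boldsymbol G^J=0$ otherwise. Let $f^J_w$ be the value of $f$ at $w$ in the graph on $J$.

Condition on a ball $S$ in that graph, including its induced edges, and put $J'=J\setminus S$. The graph on $J'$ keeps its original law. Rows of $\boldsymbol W_{SJ'}$ at interior vertices of $S$ have norm at most $p\sqrt n$. The other rows have centered entries that are independent of each other and of $\boldsymbol G^{J'}$. It follows that each entry of
$$\boldsymbol W_{SS}+\boldsymbol W_{SJ'}\boldsymbol G^{J'}\boldsymbol W_{J'S}-\boldsymbol A_{SS}-\mathbf{Diag}\big(\textstyle\sum_{w\in J'}a_{uw}G^{J'}_{ww}\big)$$
has expected absolute value at most $n^{-1/2+o(1)}$. Indeed, the sums of products of distinct centered entries have second moment $O(p^2\|\boldsymbol G^{J'}\|_F^2)=O(np^2)$, and $\mathbb E|W_{uw}^2-a_{uw}|\le3p^2$.

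Suppose that $S$ induces a tree, all degrees are at most $\Delta$, and $\|\boldsymbol W\|\le z_0/2$. On this event, the Schur complement formula gives
$$\boldsymbol G^J_{SS}=F_S\big((G^{J'}_{ww})_w\big)+\text{an error of expected norm at most }|S|^2n^{-1/2+o(1)}.\tag{8}$$

Let $\delta_j$ be the maximum of $\mathbb E|G^J_{vv}-f^J_v|$ over $|J^c|\le j$ and $v\in J$. Apply (8) with $S=\{v\}$, and replace $G^{J'}_{ww}$ by $f^{J'}_w$. The edges at $v$ are independent of the graph on $J'$, so (6) bounds the expected cost by $4dz_0^{-2}\delta_{j+1}\le\delta_{j+1}/2$. The resulting expression depends only on the $(R+1)$-ball of $v$. By Lemma 3, (6) and (7), it is within $n^{-1/20+o(1)}$ of $f^J_v$ in mean. Thus
$$\delta_j\le\tfrac12\delta_{j+1}+n^{-1/20+o(1)}\qquad(j\le n^{1/5}).$$
Since $\delta_j\le1$, iterating $\lceil\log_2n\rceil$ times gives $\delta_j\le n^{-1/20+o(1)}$ for $j\le n^{1/6}$.

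Now apply (8) and (6) with $J=[n]$ and $S=U$. Outside an event of small probability that does not depend on $z$, the graph resolvent on $U$ is within a small expected error of $F_U(f^{U^c})$. By (6) and (7), so is the resolvent of the coupled tree. Multiply by $z^{2M}/(2\pi\mathrm i)$ and integrate over $|z|=z_0$. Since $z_0^{2M+1}=n^{o(1)}d^M$, the lemma follows. $\square$

### 5. Proof of Lemma 6

Consider the square-integrable functions of the labeled tree that change sign when all labels are flipped. The self-adjoint operator $\hat A$ preserves this space. On it, by Lemma 4, $\hat A$ is within $C\sqrt d$ in norm of $\mu$ times the projection onto $\sigma$. So it has a simple eigenvalue $\lambda=\mu+O(\sqrt d)$, and the rest of its spectrum lies in $[-C\sqrt d,C\sqrt d]$.

Let $\chi$ be the projection of $\sigma$ onto the eigenspace of $\lambda$. Then $\|\hat A^t\sigma-\lambda^t\chi\|_{L^2}\le(C\sqrt d)^t$. As $M\le L+1$, we have $|\zeta|\lambda^M\le n^{o(1)}d^{M/2}$. Therefore
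$$d^{-M/2}|\zeta|\,\|\hat A^M\sigma-\lambda^{M-R}\hat A^R\sigma\|_{L^2}\le n^{o(1)}(n^{-1/2}+d^{-R/2}).$$
By mass transport and Markov's inequality, the same normalized difference is small at all $u\in U$ at once. We may replace $\hat A$ by $A_T$, except with small probability.

On the graph, $\boldsymbol m_\zeta=\zeta\lambda^{M-R}(\boldsymbol B^R-\boldsymbol B_\perp^R)\boldsymbol x^*$ and $\|\boldsymbol B_\perp^R\boldsymbol x^*\|_2\le(C\sqrt d)^R\sqrt n$. Moreover,
$$\|(\boldsymbol B^R-\boldsymbol A^R)\boldsymbol x^*\|_2\le\sum_{t<R}\|\boldsymbol B\|^{R-1-t}\rho\sqrt n\,|\mathbf 1^T\boldsymbol A^t\boldsymbol x^*|.$$
When degrees are at most $\Delta$, the value $\Delta^{-t}(\boldsymbol A^t\boldsymbol x^*)_v$ is a function of the $t$-ball of $v$ that is bounded by one. It is odd in the labels, so its tree mean is zero. By Lemma 3 and Chebyshev's inequality, its average over $v$ is small.

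Hence the root mean square of $d^{-M/2}(\boldsymbol m_\zeta-\zeta\lambda^{M-R}\boldsymbol A^R\boldsymbol x^*)$ is small. Each vertex lies in at most $n^{\kappa+o(1)}$ balls of radius $r$, so the maximum over $U$ is also small. Finally, $\boldsymbol A^R\boldsymbol x^*=A_T^R\sigma$ on $U$ under the coupling. $\square$

## B. Proofs of the Technical Results in Section 4

### 1. Proof of Lemma 7

We drop the index $t$ and assume $V>0$, since otherwise the sum vanishes. The $\xi_i$ are bounded log-likelihood ratios, so $\mathbb E_se^{-s\xi_i}=1$ and hence $|\mathbb E_s\xi_i|\lesssim\mathbb E_s\xi_i^2$. By (F1), the mean of the sum is $O(V)$. As $\min\{1,V\}^4\le V^2$, the mean contributes $O(V^2\mathbb P_s(\mathcal A))$.

Write the centered sum as $X_1+X_2$. Here $X_1$ is the centered sum of the variables $\xi_i\mathbf 1\{|\xi_i|\le\sqrt V\}$, and $X_2$ is the centered sum of the remaining parts. Bernstein's inequality gives $\mathbb P_s(|X_1|>x\sqrt V)\le2e^{-cx}$ for $x\ge1$. Splitting at $x=C\Lambda$ yields
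$$\mathbb E_s[X_1^4;\mathcal A]\lesssim V^2(\Lambda^4\mathbb P_s(\mathcal A)+d^{-2}).$$
The variance of $X_2$ is $O(\min\{V,K/V\})=O(\sqrt K)$. By independence, $\mathbb E_sX_2^4\lesssim(\operatorname{Var}X_2)^2+K\lesssim K$. $\square$

### 2. Proof of Lemma 8

Assume $\mathbb P(X\ge\tau-2)>d^{-2}$, since otherwise there is nothing to prove. By Bernstein's inequality, $\tau\le\mathbb EX+m$ for an even integer $m\asymp\sqrt{w\Lambda}$.

Split the summands into $\lfloor\Lambda\rfloor$ groups, each with variance comparable to $w/\Lambda$, which tends to infinity. By the Berry–Esseen theorem, each group exceeds its mean by $2m/\lfloor\Lambda\rfloor$ with probability at least $c$. Hence $\mathbb P(X\ge\mathbb EX+2m)\ge e^{-C\Lambda}$.

The law of $X$ is log-concave on a lattice of spacing two, and so is its tail $F(x)=\mathbb P(X\ge x)$. Let $x_0$ be the least lattice point with $x_0\ge\tau-2$. Then $x_0+m\le\mathbb EX+2m$. For an even integer $j\asymp m/\Lambda$, log-concavity gives
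$$F(x_0+j)\ge F(x_0)^{1-j/m}F(x_0+m)^{j/m}\gtrsim F(x_0).$$
Since $j\asymp\sqrt{w/\Lambda}$ tends to infinity,
$$\mathbb E(X-\tau)_+\ge(j-2)F(x_0+j)\gtrsim\sqrt{w/\Lambda}\;\mathbb P(X\ge\tau-2).\qquad\square$$
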